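# The self-concordant Perceptron needs quasi-polynomially many digits in exact arithmetic

Claude

*Autonomous unpublished manuscript*

## Abstract

The self-concordant Perceptron of Chan-Hon-Tong is designed to solve $Ax>\mathbf 0$ in exact rational arithmetic. It rounds its iterates except during its last $O(\log L)$ Newton steps, where $L$ is the binary size of $A$.

This paper shows that these steps prevent it from running in polynomial time. For large $M$ and $10M^2\le L\le M^{\log_2M}$, there is a feasible instance with $M$ rows on which every terminating run creates a number with at least $L^{(1-o(1))\log_2M}$ digits. This holds however the square roots are approximated within a factor 2, and the exponent is optimal. The main tool is a lower bound on the digits of exact Newton iterates which holds for all step sizes in $(0,1)$ simultaneously. The instances come from a probabilistic argument. Ending with one undamped step repairs the algorithm.

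## Notations

The $i$-th row of $A$ is $A_i$, and $\|\cdot\|$ is the Euclidean norm. The product $u\circ v$, quotients of vectors and inequalities between vectors are coordinatewise.

The binary size of $A\in\mathbb Z^{M\times N}$ is $MN+\sum_{i,j}\lceil\log_2(|A_{ij}|+1)\rceil$. The *length* of a rational vector is the number of binary digits of the largest integer needed to write it over its least common denominator.

## 1 Introduction

### 1.1 Strict linear feasibility

A matrix $A\in\mathbb Z^{M\times N}$ is *feasible* if $Ax>\mathbf 0$ has a solution. The self-concordant Perceptron [2] looks for a solution $x=A^\top v$ by minimizing

$$F(v)=\tfrac12\|A^\top v\|^2-\sum_i\log v_i ,$$

a function which also underlies diagonal matrix scaling [11]. Its Newton direction and Newton decrement are

$$\Delta(v)=-(\nabla^2F)^{-1}\nabla F,\qquad \lambda(v)=\sqrt{\nabla F^\top(\nabla^2F)^{-1}\nabla F}.$$

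The algorithm repeats $v\leftarrow v+\Delta/(1+\lambda)$ until $AA^\top v>\mathbf 0$.

### 1.2 The two phases in exact arithmetic

The algorithm is meant for critical software, where numbers are stored as fractions and linear systems are solved exactly by existing routines. Square roots are replaced by rational 2-approximations.

During the first phase ($\lambda\ge1/4$), each step is followed by a ceiling to a fixed grid, which brings the length of $v$ back to $O(L)$. During the second phase the ceiling is switched off. In [2], this phase is considered negligible because it has only $O(\log L)$ steps.

However, a Newton step is a rational map whose degree can be $2M+1$, and $(2M+1)^{\log_2L}$ is not polynomial. The question is whether this growth really occurs. Fractions may simplify, and an implementation might even choose its approximate square roots so as to make them simplify.

### 1.3 Contribution: the cost of the unrounded steps

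- **No step sizes in $(0,1)$ prevent the growth (Theorem 1).** For $n\ge20$ and large $T$, there is a matrix with $O(nT^3)$ rows and $O(nT^3)$-digit entries on which $T$ exact Newton steps from a prescribed point create a denominator with at least $(n/10)^{T-1}$ digits.
- **The algorithm is not polynomial (Theorem 2).** For large $M$ and $10M^2\le L\le M^{\log_2M}$, a single instance forces every terminating run to reach length $L^{\log_2M-O(\log\log M)}$.
- **The exponent is optimal (Theorem 3).** A natural implementation never exceeds length $L^{\log_2M+O(1)}$ on a feasible instance.
- **Two obvious modifications fail, and a third works (Theorem 4).**

These results leave intact the step count and the first-phase digit bound of [2]. They show that this digit bound cannot be extended to the whole run, even with $O(L)$ replaced by any polynomial.

### 1.4 Relation to the state of the art

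#### 1.4.1 Digits in optimization

Bit-complexity analyses of interior-point methods give upper bounds for rounded iterates [14, 6]. Unrounded Newton descent is commonly expected to blow up. This is asserted without proof in [2], by analogy with the lower bound of Fang and Havas for integer Gaussian elimination [4]. I know of no earlier proof that covers arbitrary step sizes. The later path-following variant [3] is a different algorithm and is not studied here.

#### 1.4.2 Heights under rational maps

The Kawaguchi–Silverman conjecture [10] predicts that digits grow at the same rate as degrees along Zariski dense orbits. The closest result is due to Matsuzawa and Xie [12]: for one fixed dominant map, some algebraic points have asymptotic growth arbitrarily close to that rate. Like the proof below, theirs starts from a curve with fast degree growth. Hindes [9] studies sequences of maps, with lower bounds for suitably controlled families of morphisms.

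Here the maps have points of indeterminacy, and the input must be a short integer matrix. Moreover, the maps are chosen *after* the input, with coefficients of any size. Theorem 1 meets these requirements, for one family of maps and a finite number of steps.

#### 1.4.3 Borrowed tools

The proof adapts three known ideas: the criterion for degree drop of Fornæss and Sibony [5], the determinant method of Bombieri and Pila [1], and the test sequences of Heintz and Schnorr [8]. The repair uses the standard fact that a full Newton step with $\lambda<1$ gives a dual feasible point.

### 1.5 Overview

| Treatment of the last steps | Worst-case behavior |
|---|---|
| Damped and unrounded, as in [2] | length $L^{(1\pm o(1))\log_2M}$ |
| Ceiling left on | never stops |
| Step size $1/2$ when $\lambda<1$ | length $2^{\Omega(L)}$ if it stops |
| One full step when $\lambda<1$ | length $O(M^2L)$ |

Table 1: Results for large $M$ and $10M^2\le L\le M^{\log_2M}$. Upper bounds refer to the standard run defined below.

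## 2 The lower bound

Table 2 restates the algorithm of [2] with its approximations made explicit.

```
Υ ← max_i ‖A_i‖ ;  Γ₀ ← 500 M^(3/2) Υ
choose Γ in [Γ₀, 4Γ₀] and τ in [1/(2Υ), 2/Υ] ;  v ← τ·1
while not (A Aᵀ v > 0) do
    choose λ' in [λ(v)/2, 2λ(v)] ;  α ← 1/(1+λ')
    v ← v + α Δ(v)
    if λ(v) ≥ 1/4 then
        rescale v by a positive factor so that ‖Aᵀv‖² ≤ 4M
        v ← ⌊Γ v + 1⌋ / Γ                      (ceiling)
return v
```

Table 2: The self-concordant Perceptron over $\mathbb Q$.

A *run* is any execution in which all choices are rational and $v$ stays positive. The choices may depend on $A$ in any way and may have any length.

The *standard run* takes $\Gamma=\lceil2\Gamma_0\rceil$ and takes powers of two for $\tau\in(1/(2\Upsilon),1/\Upsilon]$ and $\lambda'\in[\lambda,2\lambda)$. It rescales by halving $v$ while $\|A^\top v\|^2>4M$.

### 2.1 Prerequisites of the proof

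**Newton step.** Put $\rho=\Delta/v$. The Newton equation gives

$$AA^\top(v+\Delta)=\frac{\mathbf 1-\rho}{v},\qquad \|A^\top(v+\Delta)\|^2=\sum_i(1-\rho_i^2),\qquad \lambda^2=\|A^\top\Delta\|^2+\|\rho\|^2. \tag{1}$$

If $A$ is block diagonal, then (1) holds in each block, and $\lambda^2$ is the sum of the squared decrements of the blocks. Every step of a run satisfies

$$0<\alpha<1,\qquad \alpha\lambda\le2. \tag{2}$$

**Bézout inequality [7].** The common zero set in $\mathbb C^k$ of $i$ polynomials of degree at most $\delta$, where $\delta\ge1$, has at most $\delta^i$ irreducible components.

**Schwartz–Zippel lemma [15].** For a finite set $S$, a nonzero polynomial of degree $\delta$ vanishes at a uniform point of $S^k$ with probability at most $\delta/|S|$.

### 2.2 An overview of the key mechanisms

#### 2.2.1 Ideas behind the construction

The instance is block diagonal. Its *growth blocks* produce the long numbers. Its other blocks keep the second phase running for about $\log_2L$ steps.

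In a growth block with $n$ rows, the $t$-th iterate has degree exactly $(2n+1)^t$ as a function of the starting point, whatever the step sizes in $(0,1)$. Consequently, many monomials in the iterates are linearly independent functions.

The iterates are also analytic in the starting point and the step sizes. The determinant method then shows that the values of these monomials along all trajectories with small denominators span a proper subspace. Such trajectories therefore satisfy a nontrivial polynomial equation. Each new group of blocks imposes a new equation on the step sizes, until no solution is left.

#### 2.2.2 Structure of the proof

- Lemma 1 rules out common factors, and Lemma 2 deduces the linear independence.
- Lemma 3 is the analytic estimate. Together with Lemma 2, it gives the polynomial equation of Lemma 4.
- Theorem 1 follows from Lemma 4.
- Lemmas 5 and 6 show that the second phase is long. Together with Theorem 1, they give Theorem 2.
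- Theorems 3 and 4 complete Table 1.

### 2.3 Proof

#### 2.3.1 Growth for all step sizes

Fix $n\ge20$, and put $d=2n+1$ and $Q=I+n^{-2}\mathbf 1\mathbf 1^\top$. For a positive vector $s\in\mathbb Z^n$, the growth block is

$$B(s)=\mathrm{Diag}(s)\,\begin{pmatrix}nI&\mathbf 1\end{pmatrix}\in\mathbb Z^{n\times(n+1)}.$$

In the variable $w=n\,s\circ v$, one has $\|B(s)^\top v\|^2=w^\top Qw$. By (1), the full Newton step sends $w$ to the solution $\mathcal N(w)$ of

$$(I+\mathrm{Diag}(w)^2Q)\,\mathcal N(w)=2w. \tag{3}$$

Explicitly,

$$\mathcal N_i(w)=\frac{2w_i-\sigma w_i^2}{1+w_i^2},\qquad \sigma=\frac{2\Sigma_1}{n^2+\Sigma_2},\qquad \Sigma_p=\sum_j\frac{w_j^p}{1+w_j^2}. \tag{4}$$

The determinant of the system (3) is $D=(1+n^{-2}\Sigma_2)\prod_j(1+w_j^2)$, which has degree $2n$. The vector $U=D\mathcal N$ is polynomial of degree at most $2n-1$, and $\mathbf 1^\top U=2\Sigma_1\prod_j(1+w_j^2)$.

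Write $w=x/x_0$, $\bar D=x_0^{2n}D$ and $\bar U=x_0^{2n-1}U$. On the projective space $\mathbb P^n$, the step $w\mapsto(1-a)w+a\mathcal N(w)$ is given by the following forms of degree $d$:

$$f_a(x_0,x)=\big(x_0\bar D,\ (1-a)\bar Dx+a\,x_0^2\,\bar U\big).$$

**Lemma 1.** *Let $0<a<1$. If $g_0,g_1$ are coprime nonconstant forms, then $g_0(f_a)$ and $g_1(f_a)$ are coprime.*

*Proof.* The set $\{g_0=g_1=0\}$ has dimension $n-2$. It therefore suffices to show that every irreducible hypersurface $Z\subset\mathbb P^n$ has a dense open subset on which $f_a$ is nonzero and has finite fibers. There are three cases.

*Case 1: $Z=\{x_0=0\}$.* Here $f_a$ is the identity wherever $\bar D\ne0$, which is a dense open subset of $Z$.

In the other two cases, $Z$ is considered in the affine coordinates $w$.

*Case 2: $D$ does not vanish identically on $Z$.* By (3), a preimage of $y$ with $D\ne0$ satisfies

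$$(I+\mathrm{Diag}(w)^2Q)\big(y-(1-a)w\big)=2aw.$$

The cubic parts of these equations are $-(1-a)w_i^2(Qw)_i$. Their only common zero is $w=\mathbf 0$, because every principal submatrix of $Q$ is invertible. The system thus has no solution at infinity, so it has finitely many solutions.

*Case 3: $D$ vanishes on $Z$.* Then $Z$ is not a hyperplane $w_j=0$, since $D(\mathbf 0)=1$. It is not a hyperplane $w_j=\pm\sqrt{-1}$ either, since there $D=-n^{-2}\prod_{k\ne j}(1+w_k^2)$. Remove these hyperplanes from $Z$. On what remains, $\Sigma_2=-n^2$.

Suppose that $\mathbf 1^\top U$ also vanishes on $Z$. Then $\Sigma_1=0$ on $Z$, so the gradients of $\Sigma_1$ and $\Sigma_2$ are proportional at its smooth points. Their coordinates are $(1-w_j^2)/(1+w_j^2)^2$ and $2w_j/(1+w_j^2)^2$. Hence $1/w_j-w_j$ does not depend on $j$. This forces $\dim Z\le1$, a contradiction.

So $\mathbf 1^\top U\ne0$ on a dense open subset of $Z$. There the image of $w$ is $[0:U]$, and (3) multiplied by $D$ gives

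$$w_i^2\,(U_i+n^{-2}\mathbf 1^\top U)=-U_i .$$

The bracket is nonzero, since otherwise $U_i=\mathbf 1^\top U=0$. The image therefore determines every $w_i^2$, and the fibers are finite. □

For $\alpha=(\alpha_0,\dots,\alpha_{T-1})$ and $0\le t\le T$, let $y_t(\alpha,w)$ be the first coordinate of the $t$-th iterate from $w$. Let $\Phi^t=(\Phi^t_0,\dots,\Phi^t_n)$ be obtained by composing $f_{\alpha_0},\dots,f_{\alpha_{t-1}}$ without any cancellation. Then $y_t=p_t/q_t$, where $q_t=\Phi^t_0(1,w)$ and $p_t=\Phi^t_1(1,w)$.

These two polynomials have degree at most $d^t$ in $w$, and at most $1+d+\dots+d^{t-1}\le d^t$ in $\alpha$. For real arguments $D\ge1$, and so $q_t>0$.

**Lemma 2.** *For each $\alpha\in(0,1)^T$ there is a nonzero polynomial $R_\alpha$ on $\mathbb C^n$, of degree at most $4d^{2T}$, with the following property. If $R_\alpha(c)\ne0$, then the $d^{T+1}$ functions of one variable*

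$$z\mapsto\prod_{t=0}^Ty_t(\alpha,zc)^{i_t},\qquad 0\le i_t<d,$$

*are linearly independent.*

*Proof.* By Lemma 1, applied to the last step first, $\Phi^t_0$ and $\Phi^t_1$ are coprime. Their common zero set has dimension $n-2$. It misses the origin $[1:\mathbf 0]$, because $f_a(1,\mathbf 0)=(1,\mathbf 0)$. A general line through the origin therefore avoids it.

So the resultant of the binary forms $\Phi^t_0(x_0,zc)$ and $\Phi^t_1(x_0,zc)$ is a nonzero polynomial in $c$, of degree at most $2d^{2t}$. Let $R_\alpha$ be the product of these resultants for $0\le t\le T$. If $R_\alpha(c)\ne0$, then $p_t(\alpha,zc)$ and $q_t(\alpha,zc)$ are coprime in $\mathbb C[z]$, and the larger of their degrees is $d^t$.

Suppose that there is a nontrivial linear relation. Choose one involving only $y_0,\dots,y_t$, with $t$ minimal. Write it as $\sum_{j<d}r_jy_t^j=0$, where the $r_j$ involve only $y_0,\dots,y_{t-1}$. By minimality, the functions $r_j$ are not all zero.

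After multiplication by $\prod_{i<t}q_i^{d-1}$, the $r_j$ become polynomials in $z$ of degree at most $(d-1)\sum_{i<t}d^i=d^t-1$. By the rational root theorem in $\mathbb C[z]$, $p_t$ divides the first nonzero one and $q_t$ divides the last. Both then have degree less than $d^t$, a contradiction. □

**Lemma 3.** *Let $K=256\cdot18^T$ and $c\in[0,64]^n$. At every complex point $(\alpha,z)$ within sup-distance $1/K$ of $[0,1]^{T+1}$, each $y_t(\alpha,zc)$ is holomorphic and has modulus at most $65$.*

*Proof.* If $|\mathrm{Im}\,w_j|\le1/2$ for all $j$, then

$$|1+w_j^2|\ge\tfrac12+|w_j|^2\ge\max(|w_j|,|w_j|^2).$$

So $|\Sigma_1|,|\Sigma_2|\le n$ and $|\sigma|\le1$. By (4), $\mathcal N$ is holomorphic on this strip, with $\|\mathcal N\|_\infty\le4$. By Cauchy's estimate, it is 16-Lipschitz in the sup norm on the strip $|\mathrm{Im}\,w_j|\le1/4$.

Trajectories with parameters in $[0,1]^{T+1}$ stay in $[-64,64]^n$. Let $\varepsilon_t$ be the sup-distance between such a trajectory and a complex one whose parameters are within $1/K$. Then $\varepsilon_0\le64/K$, and $\varepsilon_{t+1}\le16\varepsilon_t+69/K$ as long as $\varepsilon_t\le1/4$. By induction, $\varepsilon_t\le64\cdot18^t/K\le1/4$. □

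Put

$$m=T^2,\qquad k=m+T,\qquad e=m(T+1)d,\qquad H=\lceil(n/10)^{T-1}\rceil .$$

Since $n\ge20$ and $H\le2(d/20)^{T-1}$, there is an absolute constant $T_0$ such that, for $T\ge T_0$,

$$32\le k\le e\le H,\qquad 8KeH\le d^T,\qquad 10md^{2T}\le2^{nm}. \tag{5}$$

Let $c=(c_1,\dots,c_m)$ with each $c_j\in[0,64]^n$. Call a point $(\alpha,z)\in[0,1]^T\times[0,1]^m$ *short for $c$* if all the numbers $y_t(\alpha,z_jc_j)$ are rational with denominator at most $2^H$.

**Lemma 4.** *Let $T\ge T_0$. For each such $c$ there is a polynomial $P_c(\alpha,z)$, of degree at most $md^{T+1}$ in each of $\alpha$ and $z$, such that:*

1. *$P_c$ vanishes at every point which is short for $c$;*
2. *$P_c(\alpha,\cdot)$ is not identically zero if $\alpha\in(0,1)^T$ and $R_\alpha(c_j)\ne0$ for all $j$.*

*Proof.* Let $\Psi(\alpha,z)$ be the vector of the $d^{m(T+1)}$ monomials in the numbers $y_t(\alpha,z_jc_j)$ whose exponents are all less than $d$. Cut $[0,1]^k$ into $K^k$ cubes of side $1/K$. Put $\mu=4eH$ and $r=2\mu^k$.

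Take $r$ short points in one cube and $r$ of the monomials. Let $Y$ be the $r\times r$ matrix of values, with one row per point. Each row becomes integral after multiplication by a positive integer at most $2^{eH}$. Hence

$$\det Y=0\qquad\text{or}\qquad|\det Y|\ge2^{-eHr}. \tag{6}$$

Expand the monomials at the center of the cube. By Lemma 3, they are bounded by $65^e\le2^{7e}$ on the polydisc of radius $1/K$. On the cube, the Taylor term with multi-index $\nu$ is thus at most $2^{7e-|\nu|}$. The terms with some $\nu_i\ge\mu$ sum to at most $\eta=k\,2^{7e+k-\mu}$. The other terms contribute a matrix of rank at most $\mu^k=r/2$.

So $r/2$ singular values of $Y$ are at most $r\eta$, and all of them are at most $r2^{7e}$. This gives

$$|\det Y|\le\big(r^2k\,2^{14e+k-\mu}\big)^{r/2}.$$

By (5), $\mu\le4H^2$ and

$$\log_2\big(r^2k\,2^{14e+k}\big)\le e(18+2\log_2\mu)\le e(22+4\log_2H)<2eH.$$

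Thus $|\det Y|<2^{-eHr}$, and (6) forces $\det Y=0$.

The values of $\Psi$ at all short points therefore span a space of dimension less than

$$K^kr\le(8KeH)^k\le d^{Tk}=d^{m(T+1)}.$$

Choose a nonzero linear form $\Lambda$ which vanishes on this space, and set

$$P_c=\Lambda(\Psi)\prod_{j,t}q_t(\alpha,z_jc_j)^{d-1}.$$

This is a polynomial with the stated degrees, and it has property 1. For property 2, apply Lemma 2 to each variable $z_j$. Products of independent families in separate variables are independent, so the coordinates of $\Psi(\alpha,\cdot)$ are independent. □

**Theorem 1.** *Let $n\ge20$, $T\ge T_0$ and $M'=nT^2(T+2)$. Let $\mathcal G\subset(0,64]$ have $g\ge2$ elements, and let $\ell>2M'\log_2g$ be an integer. There is a block diagonal matrix made of $T^2(T+2)$ blocks $B(s)$, with all $s_i\in(4^{\ell-1},4^\ell]$, which has the following property.*

*Let $v^0,\dots,v^T$ be positive rational vectors such that*

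$$v^0\in\frac{\gamma}{n4^\ell}\,\mathcal G^{M'},\qquad v^{t+1}=v^t+\alpha_t\Delta(v^t),$$

*for some $\gamma\in(0,1]$ and $\alpha\in(0,1)^T$. Then some coordinate of some $v^t$ has a denominator with more than $(n/10)^{T-1}$ digits.*

*Proof.* Let $S=\{i/2^\ell:2^{\ell-1}<i\le2^\ell\}$. A *group* is an element $\omega=(b,z)$ of $(S^n)^m\times S^m$. It defines the $m$ blocks $B(4^\ell z_jb_j)$ and the polynomial

$$P_\omega(\alpha,\gamma)=\prod_{u\in(\mathcal G^n)^m}P_{b\circ u}(\alpha,\gamma z).$$

The degree of $P_\omega$ is at most $\delta=10md^{2T}g^{nm}$. By (5), $\delta\le g^{2nm}$, and so $\delta^{T+2}<2^\ell$.

Fix a point $(\alpha,\gamma)$ of $\mathcal A=(0,1)^T\times(0,1]$, and draw $\omega$ uniformly. For a given $u$, the probability that some $R_\alpha(b_j\circ u_j)$ vanishes is at most $4md^{2T}/|S|$. Given $b$ for which none vanishes, Lemma 4 bounds the probability that $P_{b\circ u}(\alpha,\gamma z)=0$ by $md^{T+1}/|S|$. Summing over $u$ gives

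$$\Pr[P_\omega(\alpha,\gamma)=0]\le\delta\,2^{-\ell}. \tag{7}$$

Now choose groups $\omega_1,\dots,\omega_{T+2}$ in turn. Let $X_i\subset\mathbb C^{T+1}$ be the common zero set of $P_{\omega_1},\dots,P_{\omega_i}$. The choices will ensure that every irreducible component of $X_i$ which meets $\mathcal A$ has dimension at most $T+1-i$. This is true for $i=0$.

Given $X_i$ with $i\le T+1$, pick one point of $\mathcal A$ in each component which meets $\mathcal A$. By the Bézout inequality, there are at most $\delta^i$ such points. By (7) and $\delta^{i+1}<2^\ell$, some $P_{\omega_{i+1}}$ vanishes at none of them. Every component of $X_{i+1}$ which meets $\mathcal A$ is then a proper subvariety of a component of $X_i$ which meets $\mathcal A$, so the dimension drops.

In the end, $X_{T+2}$ misses $\mathcal A$. Take the blocks of these $T+2$ groups. For any $(\alpha,\gamma)\in\mathcal A$, one of the groups has $P_\omega(\alpha,\gamma)\ne0$. Its $j$-th block starts at $w=\gamma z_j\,b_j\circ u_j$, for some $u\in(\mathcal G^n)^m$. By Lemma 4, $(\alpha,\gamma z)$ is not short for $b\circ u$.

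So some iterate has a coordinate $w_1=ns_1v_1$ with denominator greater than $2^H$. Since $ns_1$ is an integer, the same holds for $v_1$. □

**Remark.** Take $n=20$ and $\mathcal G=\{1,2\}$. On a matrix of size polynomial in $T$, any $T$ damped steps from $\mathbf 1/(n4^\ell)$ then create a number with $2^{T-1}$ digits. This proves the exponential growth asserted in [2], for all rational step sizes in $(0,1)$.

#### 2.3.2 An instance with a long second phase

Let $10M^2\le L\le M^{\log_2M}$. Throughout this subsection, $M$ is larger than a suitable absolute constant. Put

$$\ell=\Big\lfloor\frac{L}{10M}\Big\rfloor,\qquad T=\Big\lfloor\log_2\frac{M\ell}{20\log_2M}\Big\rfloor,\qquad n=\Big\lfloor\frac{M}{5T^2(T+2)\log_2M}\Big\rfloor,$$

and $\beta=n4^\ell$, $h=\lfloor M/4\rfloor$, $\kappa=(\beta-1)^h$. Then $\ell\ge M$, $T\ge T_0$ and $n\ge20$.

The matrix $A$ is block diagonal, with the following blocks:

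- the growth blocks of Theorem 1, for the set $\mathcal G$ defined below;
- a *chain block* $E$, with columns $x_0,\dots,x_h$ and the $2h$ rows $x_0\pm(x_j-\beta x_{j-1})$, $1\le j\le h$;
- the two one-row blocks $(\beta)$ and $(\beta\ \ \beta)$;
- blocks $(1)$, added until there are $M$ rows.

Whatever the vectors $s$, one has $\Upsilon=\sqrt2\beta$. So $\Gamma_0$ is known in advance, and one can define $\mathcal G=(\beta/\Gamma_0)\mathbb Z\cap(0,64]$. Then

$$2\le g\le M^2,\qquad \Gamma\le M^2\beta,\qquad \beta+1<8^\ell,\qquad \kappa\ge2^{0.4M\ell}. \tag{8}$$

In particular $2M'\log_2g\le4M/5<\ell$, as Theorem 1 requires.

The matrix has at most $M$ columns, and each row has at most three nonzero entries. Its binary size is at most $M^2+9M\ell\le L$. It is feasible: take $x_j=\beta^j$ in the chain block and $1$ in all other columns.

Write $v_E$ for the part of $v$ which belongs to the chain block.

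**Lemma 5.** *The following statements hold for $A$.*

1. *The stopping test fails at the initial point and after every ceiling.*
2. *A terminating run performs at least one ceiling. If $v^0$ is the result of the last one, then the growth coordinates of $v^0$ lie in $(\gamma/\beta)\mathcal G$, where $\gamma=\Gamma_0/\Gamma$.*
3. *Let $v^{t+1}=v^t+\alpha_t\Delta(v^t)$ be the subsequent iterates. The test fails at $v^t$ if $t\le M\ell$ and $\prod_{r<t}(1-\alpha_r)\ge2^{-M\ell/3}$.*

*The only property of the step sizes needed here is (2).*

*Proof.* Let $x\ne\mathbf 0$ satisfy $Ex\ge\mathbf 0$, that is, $|x_j-\beta x_{j-1}|\le x_0$ for all $j$. Then $x_0>0$, and by induction $x_j\ge(\beta-1)x_{j-1}\ge x_0$. Hence

$$\|x\|\ge\kappa x_0,\qquad Ex\le2x_0\mathbf 1. \tag{9}$$

In particular, every nonzero integer vector $x$ with $\|x\|<\kappa$ has $(Ex)_i\le-1$ for some $i$.

*Part 1.* After a ceiling, $\|A^\top v\|\le2\sqrt M+M\Upsilon/\Gamma\le2\sqrt M+1$. By (8), $\Gamma E^\top v_E$ is then an integer vector of norm less than $\kappa$. At the initial point, the same is true of $E^\top v_E/\tau=(2h,0,\dots,0)$. Such a vector $x$ cannot satisfy $Ex>\mathbf 0$.

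*Part 2.* Consider any $v$ with $\lambda(v)<1/4$, and put $x=E^\top(v+\Delta)_E$. By (1), $Ex\ge3/(4v_E)$ and $2h-1\le\|x\|^2\le M$. Together with (9), this gives

$$v_E\ge\frac{3\kappa}{8\sqrt M}\mathbf 1,\qquad \|E^\top v_E\|\ge\sqrt{2h-1}-\tfrac14. \tag{10}$$

In a growth block, $\sigma>0$, so (4) gives $\frac34w_i\le\mathcal N_i(w)\le1$. Thus $w_i\le4/3$.

By (1) and (2), one step multiplies each coordinate of $v$ by at most 3 and moves $A^\top v$ by at most 2. Since $Q\succeq I$, it also moves each $w_i$ by at most 2.

The first step of a run leads to a point $v\le(6/\Upsilon)\mathbf 1$, which violates (10). So a ceiling is performed. By Part 1, the last ceiling is followed by another step, and $\lambda(v^t)<1/4$ for all $t\ge1$. Comparing $v^0$ with $v^1$ gives

$$E^\top v^0_E\ne\mathbf 0,\qquad w^0_i\le4,\qquad v^t_E\ge\frac{\kappa}{8\sqrt M}\mathbf 1\quad\text{for all }t\ge0. \tag{11}$$

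Write a growth coordinate as $v^0_i=\gamma u_i/\beta$. Then $u_i$ is a positive multiple of $\beta/\Gamma_0$. Since $\gamma\ge1/4$ and $ns_i\ge\beta/4$, one has $u_i\le16w^0_i\le64$. So $u_i\in\mathcal G$.

*Part 3.* The integer vector $\Gamma E^\top v^0_E$ is nonzero and has norm less than $\kappa$. So some row $i$ of the chain block has $(AA^\top v^0)_i\le-1/\Gamma$. By (1), (2) and (11),

$$(AA^\top v^{t+1})_i=(1-\alpha_t)(AA^\top v^t)_i+\alpha_t\frac{1-\rho^t_i}{v^t_i}\le(1-\alpha_t)(AA^\top v^t)_i+\frac{24\sqrt M}{\kappa}.$$

Under the assumptions of Part 3, it follows that

$$(AA^\top v^t)_i\le-\frac{2^{-M\ell/3}}{\Gamma}+\frac{24M^{3/2}\ell}{\kappa},$$

which is negative by (8). □

**Lemma 6.** *In a terminating run on $A$, the steps after the last ceiling satisfy $1-\alpha_t\ge M^{-5\cdot2^t}$.*

*Proof.* In a one-row block, put $\phi=\|A_i\|v_i$. The full Newton step sends $\phi$ to $2\phi/(1+\phi^2)$, and the decrement of the block is $|\phi^2-1|/\sqrt{1+\phi^2}$. Put $\xi=\min(1,|\phi-1|)$.

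At $v^0$, the values of $\phi^2$ in the blocks $(\beta)$ and $(\beta\ \ \beta)$ are $j_1^2\beta^2/\Gamma^2$ and $2j_2^2\beta^2/\Gamma^2$, for positive integers $j_1,j_2$. Since $\sqrt2$ is irrational, they differ by at least $\beta^2/\Gamma^2\ge M^{-4}$. One of these two blocks therefore has $|\phi^2-1|\ge M^{-4}/2$, and hence $\xi_0\ge M^{-4}/6\ge12M^{-5}$. Follow this block.

Whenever $\phi\ne1$, a step satisfies

$$\lambda'\ge\frac{|\phi-1|(\phi+1)}{2\sqrt{1+\phi^2}}\ge\frac\xi2,\qquad \phi^+-1=(1-\alpha)(\phi-1)\Big(1-\frac{\phi-1}{\lambda'(1+\phi^2)}\Big).$$

The first relation gives $1-\alpha\ge\xi/3$. The last factor in the second is at least $1$ if $\phi<1$. If $\phi>1$, it is at least

$$1-\frac{2}{(\phi+1)\sqrt{1+\phi^2}}\ge1-\frac1{\sqrt2}>\frac14 .$$

So $\xi_{t+1}\ge\xi_t^2/12$. By induction $\xi_t\ge12M^{-5\cdot2^t}$, and the claim follows. □

**Theorem 2.** *There is an absolute constant $C$ with the following property. For all $M\ge C$ and $10M^2\le L\le M^{\log_2M}$, there is a feasible matrix with $M$ rows, at most $M$ columns and binary size at most $L$, on which every terminating run:*

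- *performs at least $\log_2L-\log_2\log_2M-C$ steps after its last ceiling;*
- *has an iterate with a coordinate whose denominator has at least $L^{\log_2M-C\log_2\log_2M}$ digits.*

*Proof.* Take the matrix $A$ above. For $t\le T$, Lemma 6 gives

$$\prod_{r<t}(1-\alpha_r)\ge M^{-5\cdot2^T}\ge2^{-M\ell/4}.$$

By Part 3 of Lemma 5, the run computes $v^1,\dots,v^T$, and $T=\log_2L-\log_2\log_2M-O(1)$.

By Part 2 of Lemma 5, the growth coordinates of $v^0,\dots,v^T$ satisfy the assumptions of Theorem 1. So some denominator has more than $(n/10)^{T-1}$ digits. Since $T\le(\log_2M)^2$, one has $\log_2(n/10)=\log_2M-O(\log\log M)$. As $M\le L$,

$$(T-1)\log_2(n/10)\ge\log_2L\cdot\big(\log_2M-O(\log\log M)\big).\qquad\square$$

**Remark.** For $L=10M^2$, the bound is $2^{(1/2-o(1))(\log_2L)^2}$. So no implementation of Table 2 which stores its iterates as fractions runs in polynomial time or in polynomial space. The first item also shows that the $O(\log L)$ bound of [2] on the second phase is tight.

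#### 2.3.3 Optimality and modifications

**Theorem 3.** *On every feasible matrix with $M$ rows and binary size at most $L$, the standard run stops after $O(ML)$ steps. All its iterates have length at most $L^{\log_2M+O(1)}$.*

The proof uses standard estimates and is given in the appendix.

**Theorem 4.** *Let $A$ be the matrix of Theorem 2, and modify Table 2 in one of three ways.*

1. *If the rescaling and the ceiling are applied at every iteration, then no run on $A$ stops.*
2. *If $\alpha=1/2$ is used whenever $\lambda<1$, a shortcut suggested in [2], then every terminating run on $A$ returns a vector of length $2^{\Omega(L)}$.*
3. *If $v+\Delta(v)$ is returned as soon as an iteration starts with $\lambda(v)<1$, then the standard run solves every feasible instance in $O(ML)$ steps, with iterates of length $O(M^2L)$.*

*Proof.* Statement 1 is Part 1 of Lemma 5.

For statement 2, the modified steps still satisfy (2), so Lemma 5 applies. Follow the block selected in Lemma 6. The step from $v^0$ has $1-\alpha_0\ge M^{-5}$ and leads to $\phi\ne1$. For an ordinary step, this was shown in Lemma 6. For a half step, it follows from

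$$\phi^+-1=\frac{(\phi-1)(\phi^2-\phi+2)}{2(1+\phi^2)}.$$

All later steps are half steps. By Lemma 5, the test fails for all $t\le M\ell/4$.

If $\phi^2=a/b$ in lowest terms, a half step replaces it by

$$\frac14\cdot\frac{a(a+3b)^2}{b(a+b)^2}.$$

Here $a$ is coprime to $b(a+b)$, $a+3b$ is coprime to $b$, and $\gcd(a+3b,a+b)\le2$. So the new denominator is at least $b(a+b)^2/4$.

Let $b_t$ be the denominator at $v^t$. At $v^1$ one has $a+b\ge3$, so $b_2\ge3$. Then $b_{t+1}\ge b_t^3/4$ gives $b_t\ge2(3/2)^{3^{t-2}}$. Finally, $b_t$ divides the square of the denominator of $v^t_i$, and $M\ell=\Omega(L)$.

For statement 3, $\lambda<1$ implies $|\rho_i|<1$ for all $i$. By (1), $AA^\top(v+\Delta)>\mathbf 0$. So at most two steps follow the last ceiling, or the initial point if there is no ceiling. The estimates of the appendix, with (12) applied twice, give the bounds. □

### 2.4 Conclusion

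In the range of Theorem 2, the best implementation of Table 2 has worst-case iterate length $L^{(1\pm o(1))\log_2M}$. The superpolynomial growth comes entirely from the logarithmically many unrounded steps, and no choice of the approximate square roots removes it.

The result is asymptotic, and its instances are not explicit. It concerns the worst-case guarantee on which critical software would rely. To obtain that guarantee, it suffices to replace the second phase by one full Newton step.

## Appendix: proof of Theorem 3

### Quadratic convergence

Let $v^+=v+\alpha\Delta$ be a step of the standard run. It is positive because $\alpha\lambda<1$. By (1),

$$\nabla F(v^+)=(1-\alpha)\nabla F(v)-\alpha^2\frac{\rho\circ\rho}{v^+}.$$

The Hessian at $v^+$ dominates both $(1+\alpha\lambda)^{-2}\nabla^2F(v)$ and $\mathrm{Diag}(v^+)^{-2}$. Since $\lambda\le\lambda'\le2\lambda$,

$$\lambda(v^+)\le(1-\alpha)(1+\alpha\lambda)\lambda+\alpha^2\lambda^2\le3\lambda^2.$$

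So once $\lambda<1/4$, there is no further ceiling, and $3\lambda$ is replaced by at most its square at each step.

### First phase

An iteration which ends with a ceiling must start with $\lambda\ge1/4$. The step size $1/(1+\lambda)$ would decrease $F$ by at least $\lambda-\log(1+\lambda)\ge1/50$ [13]. The actual step size is between one half of this step size and all of it. By convexity, it decreases $F$ by at least $1/100$.

Halving $v$ when $\|A^\top v\|^2>4M$ decreases $F$. The ceiling increases every coordinate and moves $A^\top v$ by at most $M\Upsilon/\Gamma\le1/(500\sqrt M)$. It thus increases $F$ by at most $1/200$.

The initial value of $F$ is at most $2M^2+M\log(2\Upsilon)=O(ML)$. A feasible matrix has a solution of $Ax\ge\mathbf 1$ with $\|x\|\le2^{O(L)}$. By Lemmas 1 and 3 of [2], it follows that $\|v\|\le2^{O(L)}\|A^\top v\|$ for $v\ge\mathbf 0$, and that $F\ge-O(ML)$. So there are $O(ML)$ ceilings, and each produces a vector of length $O(L)$.

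### Second phase and lengths

A step multiplies each coordinate by at most $1+\min(1,\lambda)$. By quadratic convergence, all iterates therefore have coordinates at most $2^{O(L)}$. Hence $\lambda\le\|v\circ\nabla F\|\le2^{O(L)}$ throughout.

By the Cauchy–Schwarz inequality,

$$|v_i(AA^\top v)_i-1|\le\lambda\sqrt{1+v_i^2\|A_i\|^2}.$$

So $\lambda\ge2^{-O(L)}$ as long as the stopping test fails. It follows that every step size has length $O(L)$, and that the second phase has at most $\log_2L+O(1)$ steps.

Cramer's rule applied to $(I+\mathrm{Diag}(v)^2AA^\top)(v+\Delta)=2v$ gives

$$\mathrm{length}(v^+)\le(2M+1)\,\mathrm{length}(v)+O(ML). \tag{12}$$

Since $M\le L$, all lengths are at most $O(ML)\,(2M+1)^{\log_2L+O(1)}=L^{\log_2M+O(1)}$. □
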